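# A Short Proof of Uniform Consistency in Dynamic Covariance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A large covariance matrix that changes with an index variable can be estimated by kernel smoothing followed by thresholding. Chen and Leng (2016) gave an operator-norm rate for this estimator that is uniform in the index. We give a short, self-contained proof. The error of each kernel ratio is read off from the sign of a single sum, and an elementary lemma makes Chernoff's bound for that sum uniform. The argument needs no separate treatment of the denominator, no discretization remainder, no truncation and no empirical process theory, and it covers every kernel of bounded variation. The original statement needs a correction: it can fail, for example, at the endpoints of the support and, under its unconditional tail assumption, in a narrow range of dimensions. We prove it under a proviso that we show to be necessary and sufficient.

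Key Words: *Bounded variation; Chernoff bound; Dynamic covariance; Kernel smoothing; Thresholding; Uniform consistency.*

## 1 Introduction

When the number of variables $p$ exceeds the sample size $n$, a sparse covariance matrix can still be estimated by thresholding its sample version (Bickel and Levina, 2008; Rothman et al., 2009; Cai and Liu, 2011). If the matrix depends on an index such as time, one first localizes with a kernel. Zhou et al. (2010) and Chen et al. (2013) studied estimators of this kind at a fixed time point.

The main theorem of Chen and Leng (2016), hereafter CL, gives a rate that holds for all values of the index at once. Its proof uses eight lemmas. A pointwise exponential bound is applied on a grid, a second bound controls the error between grid points, and the denominator is handled by a result from density estimation. The thresholding error is then split into a series of terms. The grid step assumes a kernel with a bounded derivative, and the boxcar kernel receives its own argument.

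Later work has extended the theory. Chen et al. (2019) allowed several index variables, and Wang et al. (2021) allowed conditional sparsity. Jiang et al. (2020) proved uniform Bernstein-type inequalities for the same kernel estimators, with Gaussian data and a kernel with a bounded derivative. Lu et al. (2018) treated a smoothed Kendall's tau by a peeling argument for $U$-processes. Kernels of bounded variation are usually handled through Vapnik–Chervonenkis classes and Talagrand's inequality (Giné and Guillou, 2002; Einmahl and Mason, 2005). Bettinger et al. (2025) and Portier (2026) gave more elementary bounds using shatter coefficients. The former concerns indicator weights and sub-Gaussian noise, and the latter concerns bounded functions. Neither applies directly to the products of coordinates that form a covariance.

This paper proves the theorem from Markov's and Hölder's inequalities, using two observations. First, a kernel ratio overshoots its target only if a certain sum of independent terms with negative mean is nonnegative. One Chernoff bound therefore deals with the numerator, the denominator and the bias together. Second, a kernel has the same total variation at every bandwidth. This makes the Chernoff bound uniform in the index at the cost of a factor of order $n$, with no remainder to estimate.

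The ingredients are classical. Reading an error from the sign of an estimating equation is a device of Huber (1964). Moving a supremum inside a product of independent factors goes back to Wald (1949), and our partition is the one used to prove the Glivenko–Cantelli theorem. The short thresholding step is also known; see Cai and Liu (2011), Cai and Zhou (2012) and Wainwright (2019, Section 6.5). The contribution is their combination, which replaces all eight lemmas.

The theorem of CL is false as literally stated. Its proof uses two estimates that do not hold in the generality claimed: a bias bound over the whole support, quoted in their Lemma 7, and a moment generating function bound, their Lemma 5. (Numbers refer to the authors' manuscript.) We prove a general inequality under their hypotheses and deduce their conclusion under one explicit proviso. We then show that the conclusion holds over their class of models exactly when the proviso does.

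Section 2 defines the estimator, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix, where Lemmas 3 and 4 and the paragraph after them form the complete proof of the main theorem.

## 2 The Model and Methodology

We observe $n$ independent copies $(Y_i,U_i)$ of a pair $(Y,U)$ in $R^p\times R$, whose law may depend on $n$. Put $m(u)=E(Y|U=u)$ and $\Sigma(u)=\{\sigma_{jk}(u)\}=\mathrm{Cov}(Y|U=u)$. To treat first and second moments together, let
$$\mathcal Z=\{\pm Y_j,\ \pm Y_jY_k:\ 1\le j,k\le p\},$$
a family of at most $4p^2$ variables. For $Z\in\mathcal Z$, with sample values $Z_i$, define
$$g_Z(u)=E(Z|U=u),\qquad \hat g_Z(u)=\frac{\sum_{i=1}^n K_h(U_i-u)Z_i}{\sum_{i=1}^n K_h(U_i-u)},\tag{1}$$
where $K_h(x)=K(x/h)/h$ and $0<h<1$. The local sample covariance matrix $\hat\Sigma(u)$ has entries
$$\hat\sigma_{jk}(u)=\hat g_{Y_jY_k}(u)-\hat g_{Y_j}(u)\,\hat g_{Y_k}(u).\tag{2}$$

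The estimator is $s_\lambda(\hat\Sigma(u))$, where $s_\lambda$ is a generalized shrinkage operator (Rothman et al., 2009) applied to each entry. We use only two of its properties: $s_\lambda(z)=0$ for $|z|\le\lambda$, and $|s_\lambda(z)-z|\le\lambda$ for all $z$.

## 3 Theory

CL work with $p\gg n$; we need only $p\ge n\ge2$. Their exponential-tail condition is
$$Ee^{tY_j^2}\le K_1\quad\text{for } |t|<t_0,\quad j=1,\dots,p.\tag{3}$$
Their other assumptions are as follows.

**Regularity Conditions:**

(a) The density $f$ of $U$ has compact support $\Omega$, on which it is positive and twice continuously differentiable. As in the proofs of CL, $\Omega=[a,b]$.

(b) The kernel $K$ is a symmetric density of bounded variation, and hence is bounded.

(c) $h\to0$ and $nh\to\infty$.

(d) The entries of $m$ and $\Sigma$ are twice continuously differentiable on $\Omega$, and $E(Y_j^4|U=u)\le M_4$.

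All bounds in these conditions, including those on the derivatives in (d), are understood to be independent of $n$, $p$, $j$ and $k$. Section 4 shows that this reading is forced. The letters $c$ and $C$ denote positive constants that depend only on these bounds and on $K$, $f$, $t_0$ and $K_1$. In particular, each $g_Z$ and its first two derivatives are bounded by $C$.

Let $\Omega_1$ be a nonempty subset of $\Omega$. It may equal $\Omega$, and it may depend on $n$. For $0\le q<1$, the class $\mathcal U(q,c_0(p),M_2;\Omega_1)$ consists of the covariance functions with
$$\sigma_{jj}(u)<M_2,\qquad \sum_{k=1}^p|\sigma_{jk}(u)|^q\le c_0(p)\qquad\text{for all } j \text{ and all } u\in\Omega_1,$$
where $0^0=0$. The rate of CL is
$$r_n=\epsilon_n+h^2\sqrt{\log p},\qquad\text{where}\quad \epsilon_n=\sqrt{\frac{\log p}{nh}}.$$

Our bound is in terms of
$$\delta_n=\kappa_n\epsilon_n+\beta_n,\qquad \beta_n=\max_{Z\in\mathcal Z}\sup_{u\in\Omega_1}\big|E\,K_h(U-u)\{g_Z(U)-g_Z(u)\}\big|.$$
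Here $\beta_n$ is the smoothing bias. We set $\kappa_n=1$ if (3) holds conditionally on $U=u$ for all $u$. Otherwise we set
$$\kappa_n=\frac{y_n}{\log(1+y_n)}\ge1,\qquad y_n=\epsilon_n\log(1/h).\tag{4}$$
We write $\|\cdot\|$ for the operator norm.

**Theorem 1.** *[Uniform rate in operator norm] Assume Conditions (a)–(d) and (3). The following statements hold uniformly on $\mathcal U(q,c_0(p),M_2;\Omega_1)$.*

*(i) There is a constant $M_0$ such that, whenever $h+\delta_n\le1/M_0$, with probability at least $1-1/p$,*
$$\|s_\lambda(\hat\Sigma(u))-\Sigma(u)\|\le3c_0(p)\lambda^{1-q}\quad\text{for all } u\in\Omega_1\text{ and all }\lambda\ge M_0\delta_n.$$

*(ii) Let $\log p/(nh)\to0$ and $h^4\log p\to0$. Let $\lambda_n(u)=M(u)r_n$, with $\inf_uM(u)$ sufficiently large and $\sup_uM(u)<\infty$. Provided that $\delta_n=O(r_n)$,*
$$\sup_{u\in\Omega_1}\|s_{\lambda_n(u)}(\hat\Sigma(u))-\Sigma(u)\|=O_p\Big(c_0(p)\Big(\sqrt{\frac{\log p}{nh}}+h^2\sqrt{\log p}\Big)^{1-q}\Big).\tag{5}$$

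Theorem 1 of CL is part (ii) with $\Omega_1=\Omega$ and with the proviso $\delta_n=O(r_n)$ omitted. The proviso holds in the usual settings, as we now check.

**Remark 1.** We have $\kappa_n=1$ for conditionally Gaussian data. Under (3) alone, $\kappa_n$ is bounded whenever $\log p\,\log^2(1/h)=O(nh)$. For $h\propto n^{-1/5}$, this allows $\log p=O(n^{4/5}/\log^2n)$.

For the bias, suppose that $\mu_2=\int z^2K(z)\,dz<\infty$, and let $d(u)$ be the distance from $u$ to $\{a,b\}$. Taylor's formula gives
$$\{g_Z(x)-g_Z(u)\}f(x)=g_Z'(u)f(u)(x-u)+O\{(x-u)^2\}.$$
Integrating against the symmetric kernel, we obtain
$$\beta_n\le C\mu_2h^2+Ch\max_Z\sup_{u\in\Omega_1}|g_Z'(u)|\int_{d(u)/h}^\infty zK(z)\,dz.$$
The last integral is at most $\mu_2h/d(u)$. Hence $\beta_n=O(h^2)$ in each of the following cases:

- $\Omega_1$ is a fixed compact subset of $(a,b)$.
- $\Omega_1=[a+h,b-h]$, and $K$ vanishes outside $[-1,1]$.
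- $\Omega_1=\Omega$, and $m'$ and $\Sigma'$ vanish at $a$ and $b$, so that $|g_Z'(u)|\le Cd(u)$.

With no restriction, $\beta_n=O(h)$ on $\Omega_1=\Omega$, which suffices whenever $h=O(r_n)$.

No weaker proviso is possible. Below, a model means a sequence of laws of $(Y,U)$, indexed by $n$, that satisfies (a)–(d) and (3).

**Proposition 2.** *[Necessity of the proviso] Fix $K$, $f$, $\Omega_1$, $s_\lambda$, and sequences $h$ and $p$ with $r_n\to0$. Suppose that $\delta_n\ne O(r_n)$ in some model. Then there is a model with diagonal $\Sigma(u)$ in which (5), with $q=0$ and $c_0(p)=1$, fails for every bounded $M(\cdot)$.*

Thus (5) holds in all models if and only if the proviso does, and Theorem 1 covers every configuration in which the statement of CL is true.

**Remark 2.** When $\beta_n=O(h^2)$ and $\kappa_n=O(1)$, part (i) shows that the factor $\sqrt{\log p}$ multiplying $h^2$ can be dropped. This improvement is not new; Lu et al. (2018) pointed it out for their rank-based estimator.

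## 4 Counterexamples

Two models show what can go wrong. In both, $\xi_1,\dots,\xi_p$ are independent symmetric signs, independent of the other variables, so that $m=0$ and $\Sigma(u)$ is diagonal. The error bounds quoted here are established in the proof of Proposition 2.

**Model 1:** (Varying variance). Let $Y_j=\gamma(U)^{1/2}\xi_j$ for a bounded positive function $\gamma$. If $\beta_n/r_n\to\infty$, the error in (5) exceeds $c\beta_n$ with probability tending to one.

Take $h=n^{-1/5}$ and $p=n^2$, so that $r_n=o(h)$. Let $U$ be uniform on $[0,1]$ and let $\gamma(u)=1+u$. The bias at $u=0$ is $h\int_0^{1/h}zK(z)\,dz\ge ch$. The statement of CL therefore fails for every kernel. This is the familiar boundary effect of local constant smoothing (Fan and Gijbels, 1996).

Two variants concern the interior point $u=0$, with $U$ uniform on $[-1,1]$. For $\gamma(u)=1+u^2$ and the Cauchy kernel, which (b) allows, the bias is again of order $h$. For $\gamma(u)=2+\cos(u/h)$, the bias does not tend to zero. This is why the derivative bounds in (d) must be uniform.

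**Model 2:** (Locally heavy tails). Let $L=\log(1/h)$, and let $J\subset\Omega$ be an interval of length of order $h$. Let $B_1,\dots,B_p$ be independent Bernoulli variables with mean $L^{-2}$, independent of $U$, and set
$$Y_j=\xi_j\{1+(LB_j-1/L)\,I(U\in J)\}^{1/2}.$$
Then $\Sigma(u)$ is the identity, $\beta_n=0$ and $E(Y_j^4|U)\le2$. Condition (3) holds because $Ee^{Y_j^2}\le e+Che^{1+L}\le C$.

Let $\kappa_n$ be given by (4). If $\kappa_n\epsilon_n/r_n\to\infty$ and $J$ is suitably placed, the error in (5) exceeds $c\kappa_n\epsilon_n$ with probability tending to one. For example, take $h=n^{-1/5}$ and $\log p\sim n^{4/5}/\sqrt{\log n}$. Then $r_n\to0$ but $\kappa_n\epsilon_n\to\infty$, so the estimator is not even consistent.

## 5 Discussion

The probabilistic content of the theorem is one Chernoff bound, and the index enters only through the total variation of the kernel. The same bound gives support recovery. On the event in Theorem 1(i), as constructed in the Appendix, every zero entry is estimated as zero and every entry larger than $3\lambda/2$ in modulus receives the correct sign. We have not considered polynomial tails. A multivariate index would need a substitute for Lemma 3, which uses the ordering of the real line.

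## Appendix

Write $V_J(\phi)$ for the total variation of a function $\phi$ on an interval $J$, and put $V=V_\Omega$. The random functions used below are continuous except at the points $U-hz$, where $z$ ranges over the countably many discontinuities of $K$. Their variations are therefore countable suprema, and so are measurable. Probabilities of unions over $u$ may be read as outer probabilities.

**Lemma 3.** *Let $\phi_1,\dots,\phi_n$ be independent copies of a nonnegative random function $\phi$ on $\Omega$, with $v=EV(\phi)<\infty$. If $E\phi(u)\le\rho$ for all $u\in\Omega_1$, then*
$$P\Big(\prod_{i=1}^n\phi_i(u)\ge1\text{ for some }u\in\Omega_1\Big)\le(1+nv)(\rho+1/n)^n.$$

*Proof.* The integer part of $nEV_{[a,u]}(\phi)$ is nondecreasing in $u$. Its level sets split $\Omega$ into at most $1+nv$ intervals $J$, and each has $EV_J(\phi)\le1/n$ by monotone convergence. If $J$ contains a point $u_0\in\Omega_1$, then throughout $J$,
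$$\prod_{i=1}^n\phi_i(u)\le\prod_{i=1}^n\{\phi_i(u_0)+V_J(\phi_i)\}.$$
By independence, the right side has mean at most $(\rho+1/n)^n$. Apply Markov's inequality and sum over $J$. □

**Lemma 4.** *Assume (a)–(d) and (3). There is a constant $A$ with the following property. If $h$ is sufficiently small and $\eta=A\delta_n\le1$, then with probability at least $1-1/p$, the denominator in (1) is positive and $|\hat g_Z(u)-g_Z(u)|<\eta$ for all $Z\in\mathcal Z$ and $u\in\Omega_1$.*

*Proof.* Fix $Z$, and define
$$W(u)=K\Big(\frac{U-u}{h}\Big)\{Z-g_Z(u)-\eta\},$$
with sample values $W_i(u)$. If $\sum_iW_i(u)<0$, then the denominator in (1) is positive and $\hat g_Z(u)<g_Z(u)+\eta$. Since $\mathcal Z=-\mathcal Z$ has at most $4p^2$ members, it suffices to prove
$$P\Big(\sum_iW_i(u)\ge0\text{ for some }u\in\Omega_1\Big)\le\frac1{4p^3}.\tag{6}$$
The constants $c$ and $C$ below do not depend on $A$, because $\eta\le1$.

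The functions $K$ and $g_Z$ are bounded and of bounded variation. Hence $\sup_u|W(u)|$ and $V(W)$ are both at most $R=C(1+|Z|)$, whatever the value of $h$. As $|Z|\le\max(1,Y_j^2,Y_k^2)$ for some $j$ and $k$, (3) gives a constant $\tau>0$ with $Ee^{2\tau R}\le C$. We apply Lemma 3 to
$$\phi=e^{\tau\theta W},\qquad\theta=\epsilon_n/\kappa_n\le1.$$
Since $V(\phi)\le\tau Re^{\tau R}\le e^{2\tau R}$, we have $v\le C$.

It remains to bound $E\phi(u)$. Fix $u\in\Omega_1$ and write $W=W(u)$. For small $h$, the symmetry of $K$ gives
$$EK_h(U-u)\ge(\min_\Omega f)\int_0^{(b-a)/(2h)}K(z)\,dz\ge c.$$
Therefore, once $A$ is large,
$$EW\le h(\beta_n-c\eta)\le-cAh\kappa_n\epsilon_n/2.\tag{7}$$

Next, $W^2\le CK\{(U-u)/h\}R^2$. Thus $EW^2\le Ch$ by the fourth moment bound in (d), and $EW^2e^{\tau|W|}\le C$ by the choice of $\tau$. Hölder's inequality yields
$$EW^2e^{\tau\theta|W|}\le(EW^2)^{1-\theta}(EW^2e^{\tau|W|})^{\theta}\le Ch^{1-\theta}\le Ch\kappa_n^2.\tag{8}$$
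In the last step, (4) gives $h^{-\theta}=1+y_n\le\kappa_n^2$, since $\log(1+y)\le y/\sqrt{1+y}$ for $y\ge0$. If (3) holds conditionally, then $EW^2e^{\tau|W|}\le Ch$, and the final bound in (8) holds with $\kappa_n=1$.

Insert (7) and (8) into $e^x\le1+x+x^2e^{|x|}$, and use $\theta\kappa_n=\epsilon_n$. This gives
$$E\phi(u)\le1-(cA-C)h\epsilon_n^2=1-(cA-C)\frac{\log p}{n}.$$
By Lemma 3, the probability in (6) is at most $e(1+Cn)p^{C-cA}$. Since $p\ge n\ge2$, a large constant $A$ gives (6). □

**Proof of Theorem 1.** Work on the event of Lemma 4. By (2) and the boundedness of the $m_j$, we have $|\hat\sigma_{jk}(u)-\sigma_{jk}(u)|\le CA\delta_n$ for all $j$, $k$ and $u\in\Omega_1$. Choose $M_0$ so large that Lemma 4 applies and this bound is at most $\lambda/2$ for every $\lambda\ge M_0\delta_n$.

Consider one entry $\sigma$, with estimate $\hat\sigma$. If $|\sigma|\le\lambda/2$, then $|\hat\sigma|\le\lambda$, so $s_\lambda(\hat\sigma)=0$. Otherwise $|s_\lambda(\hat\sigma)-\sigma|\le\lambda+\lambda/2$. In either case,
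$$|s_\lambda(\hat\sigma)-\sigma|\le3\min(|\sigma|,\lambda/2)\le3|\sigma|^q\lambda^{1-q}.$$
The operator norm of a symmetric matrix is at most its largest absolute row sum, which proves (i). For (ii), note that $h+\delta_n\to0$ and that $\lambda_n(u)\ge M_0\delta_n$ once $\inf_uM(u)$ is large. Now take $\lambda=\lambda_n(u)$ in (i). □

**Proof of Proposition 2.** Along a subsequence, either $\beta_n/r_n\to\infty$, or $\kappa_n\epsilon_n/r_n\to\infty$ with $\kappa_n$ given by (4). The operator-norm error at $u$ is at least $|\hat\sigma_{jj}(u)-\sigma_{jj}(u)|-\lambda_n(u)$, and $\lambda_n(u)=O(r_n)$. It is therefore enough to find a diagonal entry of $\hat\Sigma(u)$ with error at least $c\beta_n$ or $c\kappa_n\epsilon_n$, respectively, with probability tending to one.

At a given $u$, Chebyshev's inequality shows that $n^{-1}\sum_iK_h(U_i-u)X_i$ is within $O_p\{(nh)^{-1/2}\}$ of its mean for bounded, independent and identically distributed $X_i$ that are functions of the respective observations. In particular, with probability tending to one,
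$$c\le n^{-1}\sum_iK_h(U_i-u)\le C.$$
Write $w_i=K_h(U_i-u)/\sum_lK_h(U_l-u)$.

*The first case.* Choose $Z$ and $u\in\Omega_1$ at which the bias is at least $\beta_n/2$ in modulus. Use Model 1 with $\gamma=g_Z+1+\sup|g_Z|$. Then
$$\hat\sigma_{11}(u)-\sigma_{11}(u)=\sum_iw_i\{\gamma(U_i)-\gamma(u)\}-\Big(\sum_iw_iY_{i1}\Big)^2.$$
The first term has modulus at least $c\beta_n-O_p\{(nh)^{-1/2}\}$, and the second is $O_p\{(nh)^{-1}\}$. Since $(nh)^{-1/2}=O(r_n)=o(\beta_n)$, the claim follows.

*The second case.* Here $y=y_n\to\infty$, and eventually $y\le L\le\log p$. Fix $u\in\Omega_1$. The kernel is positive at some point of continuity and is symmetric. Hence $\Omega$ contains an interval $J$, of length of order $h$, on which $K\{(x-u)/h\}\ge c$. Use Model 2 with this $J$, and let $N$ be the number of $U_i$ in $J$. With probability tending to one,
$$cnh\le N\le Cnh,\qquad \max_iw_i\le\frac{C}{nh},\qquad \min_{U_i\in J}w_i\ge\frac{c}{nh}.$$

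Condition on such a design. The counts $S_j=\sum_{U_i\in J}B_{ij}$ are independent binomial variables with parameters $N$ and $L^{-2}$. Let $\ell=\lfloor\log p/(4\log y)\rfloor$, so that $\ell\to\infty$ and $\ell\le N$. Using $nh/L^2=y^{-2}\log p$, we find for large $n$ that
$$P(S_j=\ell)\ge\Big(\frac{N}{\ell L^2}\Big)^{\ell}(1-L^{-2})^N\ge y^{-2\ell}p^{-C/y^2}\ge p^{-3/4}.$$
Thus, with probability tending to one, some $j$ has $S_j=\ell$. For the first such $j$,
$$G:=\sum_iw_iY_{ij}^2\ge1+\frac{cL\ell}{nh}-\frac1L,$$
where $L\ell/(nh)\sim\kappa_n\epsilon_n/4$ and $1/L=o(\epsilon_n)$.

The choice of $j$ did not involve the signs. Averaging over them, $(\sum_iw_iY_{ij})^2$ has conditional mean $\sum_iw_i^2Y_{ij}^2\le CG/(nh)$. Consequently $\hat\sigma_{jj}(u)=G\{1-O_p(1/(nh))\}$, which is at least $1+c\kappa_n\epsilon_n$ with probability tending to one. As $\sigma_{jj}(u)=1$, the proof is complete. □
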